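\documentclass[11pt, reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\bG}{\overline\Gamma}

\title[Regular variation and bi-free infinitely divisible laws]{Regular variation and bi-free infinitely divisible laws:\\ the limits of tail equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On the line, a regularly varying L\'evy measure and the corresponding free infinitely divisible law have equivalent tails. We determine how far this extends to the linear form $\Delta(s,t)=s-t$ under a bi-free infinitely divisible law $\mu$ on the plane with L\'evy measure $\nu$. Unless $\Delta$ is degenerate, $\mu(|\Delta|>r)$ is bounded below, for large $r$, by a multiple of $\int_{|u|>Cr}|u|^{-2}d\nu$, even when $\Delta$ is bounded under $\nu$. If $\nu(|\Delta|>r)$ is regularly varying of index $-\beta<0$, then the two tails of $|\Delta|$ are equivalent provided that the large jumps have a moment of some order greater than $\max\{\beta-2,\,2\beta/(\beta+2)\}$. For every $\beta$, examples show that no order below this threshold suffices. The same threshold governs the preservation of such tails by the planar Bercovici--Pata bijection.
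\end{abstract}
\maketitle

\section{Introduction}

Let $G_N$ be a square Gaussian matrix and let $A_N,B_N$ be real diagonal matrices. Then $G_N^*A_NG_N$ and $G_N^*B_NG_N$ are two weightings of the same sample. Each has as limiting spectral distribution the free multiplicative convolution of the Marchenko--Pastur law with the law of the weights. To describe the two matrices together, one gives every pair of eigenvalues a mass equal to the squared inner product of the corresponding eigenvectors. Overlaps of this kind are studied, for instance, in \citet{BBP}. The limit is now a law on the plane. It is a compound Poisson law for the bi-free convolution of \citet{V1}, and its L\'evy measure is the joint law of the weights. We ask to what extent the L\'evy measure predicts its tails.

In dimension one the answer is known. The classical result is due to \citet{EGV}. Building on \citet{HM}, \citet{CCH} proved that a free regular law has a regularly varying tail exactly when its L\'evy measure does, and that the two tails are then equivalent. They deduced that the bijection of \citet{BP} preserves such tails, and they showed that the law and its L\'evy measure have the same number of moments. The strongest result we know in this direction is that of \citet{Kit}. It gives the equivalence of the absolute tails for all free infinitely divisible laws on $\R$ under consistent variation, together with an integrability criterion for general weights.

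Bi-free infinitely divisible laws were described by \citet{GHM}, \citet{HW} and \citet{HHW}. The last of these papers extends the Bercovici--Pata bijection to the plane and shows that it matches limit theorems. One may therefore expect the results of \citet{CCH} to carry over. At first order they do: multivariate regular variation of positive index passes in both directions between the law and its L\'evy measure (Corollary~\ref{cor:mrv}). First order, however, says little about a linear form which vanishes along the direction of the largest jumps, such as $\Delta(s,t)=s-t$ when these jumps are close to the diagonal. This is the setting of hidden regular variation, see \citet{Res}. It causes no difficulty classically, because a linear form of an infinitely divisible vector is infinitely divisible. No such reduction is available for a bi-free law.

We show that tail equivalence does break down here, and we locate the threshold. Let $\mu$ be bi-free infinitely divisible with L\'evy measure $\nu$. Theorem~\ref{thm:lower} is a lower bound which requires no regularity: unless $\Delta$ is degenerate,
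\[
\mu(|\Delta|>r)\ \ge\ c\int_{|u|>Cr}|u|^{-2}\,d\nu(u)\qquad\text{for large } r.
\]
Thus jumps with tail index $-\alpha$ force a tail of order at least $r^{-\alpha-2}$ on $\Delta$, even if they lie exactly on the diagonal. Next suppose that $\nu(|\Delta|>r)$ is regularly varying of index $-\beta<0$, and put
\begin{equation}\label{eq:q}
q(\beta)=\max\Big\{\beta-2,\ \frac{2\beta}{\beta+2}\Big\}.
\end{equation}
Theorem~\ref{thm:equiv} gives $\mu(|\Delta|>r)\sim\nu(|\Delta|>r)$ whenever the large jumps have a moment of order greater than $q(\beta)$. Theorem~\ref{thm:sharp} shows, for every $\beta>0$, that moments of all orders less than $q(\beta)$ are not enough. We do not treat the critical order itself, nor slowly varying tails.

The two expressions in \eqref{eq:q} cross at $\beta=1+\sqrt5$, and they come from different effects. In the matrix picture, an eigenvector of the first matrix with a large eigenvalue $x$ has a squared component of order $x^{-2}$ in the bulk of the second. This makes the tail of $\Delta$ heavier and accounts for $\beta-2$. Secondly, a fraction $\epsilon$ of weights placed near one value $L$ produces eigenvalues spread over a width $L\sqrt\epsilon$. When this width is much larger than the differences between the two sets of weights, those differences are averaged out. This can make the tail lighter and accounts for $2\beta/(\beta+2)$. The proofs use the Fock space model of \citet{GHM} and the perturbation argument of \citet{DK}. The averaging is obtained from an approximate solution of a commutator equation, a device from the adiabatic theorem of \citet{AE}.

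Section~\ref{sec:prelim} fixes notation and describes two operator models. The three theorems are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:cors} gives their consequences for multivariate regular variation, the Bercovici--Pata bijection and random matrices. The results quoted from the literature are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and basic definitions}
A positive measurable function $f$ is \emph{regularly varying} of index $-\alpha$ if $f(cr)/f(r)\to c^{-\alpha}$ as $r\to\infty$ for all $c>0$. We write $f\sim g$ if $f/g\to1$. Points of the plane are written $u=(s,t)$, with
\[
|u|=\max\{|s|,|t|\},\qquad \Delta=\Delta(u)=s-t .
\]

Let $(\mathcal A,\tau)$ be a tracial $W^*$-probability space and let $X,Y$ be self-adjoint operators affiliated with $\mathcal A$. Left multiplication by $X$ and right multiplication by $Y$ commute on $L^2(\mathcal A)$. Their joint spectral measure at the vector $1$ will be called the \emph{overlap law} of $(X,Y)$. It gives mass $\tau(\one_E(X)\one_F(Y))$ to $E\times F$. If $X$ and $Y$ commute, it is their usual joint law.

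Let $\mathcal G$ be the set of real smooth functions on $\R$ which differ from a constant by a compactly supported function. Each $g\in\mathcal G$ has the form $g(x)=c+\int\hat g(\theta)e^{i\theta x}d\theta$ with $\hat g$ rapidly decreasing. By Duhamel's formula, self-adjoint operators with bounded difference satisfy
\begin{equation}\label{eq:lip}
\|g(Z_1)-g(Z_2)\|\le C_g\|Z_1-Z_2\| .
\end{equation}

\subsection{Classical infinite divisibility and known results}
A \emph{triplet} $(v,A,\nu)$ consists of $v\in\R^2$, a positive semidefinite real $2\times2$ matrix $A$, and a measure $\nu$ on $\R^2\setminus\{0\}$ with $\int\min(1,|u|^2)d\nu<\infty$. We write $\mu_*$ for the classical infinitely divisible law with this triplet, the jumps in $\{|u|\le1\}$ being compensated. Put
\begin{gather*}
T(r)=\nu(|u|>r),\qquad D(r)=\nu(|\Delta|>r),\\
\sigma^2=A_{11}-2A_{12}+A_{22}+\int\Delta^2d\nu\in[0,\infty],\qquad
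\Gamma(L)^2=\operatorname{tr}A+\int\min(|u|,L)^2d\nu .
\end{gather*}
Note that $L^2T(L)\le\Gamma(L)^2$. We call $\Delta$ \emph{degenerate} if $\sigma^2=0$, that is, if it is constant under $\mu_*$.

Under $\mu_*$ the variable $\Delta$ is infinitely divisible, and its L\'evy measure is the image of $\nu$. It is the independent sum of a compound Poisson variable and a variable with all exponential moments. Consequently
\begin{equation}\label{eq:classical}
\mu_*(|\Delta|>r)\sim D(r)\quad\text{whenever $D$ is regularly varying.}
\end{equation}
Here the upper bound is the theorem of \citet{EGV} applied to the absolute values of the jumps, and the lower bound comes from a single large jump. No condition on $T$ is involved.

\subsection{Bi-free infinite divisibility and two operator models}
Let $\mu$ be a probability measure on $\R^2$. Denote by $F_1,F_2$ the reciprocal Cauchy transforms of its marginals, and by $\phi_j(z)=F_j^{-1}(z)-z$ their Voiculescu transforms. Set
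\[
G_\mu(z,w)=\int\frac{d\mu(s,t)}{(z-s)(w-t)},\qquad
\phi_\mu(z,w)=\frac{\phi_1(z)}z+\frac{\phi_2(w)}w+1-\frac1{zw\,G_\mu(F_1^{-1}(z),F_2^{-1}(w))}.
\]
The transform $\phi_\mu$ is defined for large $z,w$ in cones around the imaginary axis, and it is additive under bi-free convolution. By \citet{HHW}, the bi-free infinitely divisible laws correspond bijectively to triplets through
\begin{multline}\label{eq:LK}
\phi_\mu(z,w)=\frac{v_1}z+\frac{v_2}w+\frac{A_{11}}{z^2}+\frac{A_{12}}{zw}+\frac{A_{22}}{w^2}\\
+\int\Big[\frac{zw}{(z-s)(w-t)}-1-\Big(\frac sz+\frac tw\Big)\one_{\{|u|\le1\}}\Big]d\nu .
\end{multline}
(We have changed the compensating function, which affects only $v$.) The map $\mu_*\mapsto\mu$ is the planar Bercovici--Pata bijection. The marginals of $\mu$ are free infinitely divisible, and their L\'evy measures are the marginals of $\nu$. The bijection commutes with the maps $(s,t)\mapsto(c_1s,c_2t)$. Hence results on $\Delta$ apply, after rescaling, to every linear form involving both coordinates.

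From now on $\mu$ is the law given by \eqref{eq:LK}. Suppose $\nu=\nu'+\nu''$, where $\nu'$ has bounded support and $\nu''$ is carried by $\{|u|>1\}$ and has mass $\epsilon\le1$. We then say that the law $\mu'$ with triplet $(v,A,\nu')$ is obtained by \emph{deleting jumps of mass $\epsilon$}. It is compactly supported, since its marginals are.

\begin{lemma}\label{lem:model}
Let $(X',Y')$ be a commuting pair with law $\mu'$, let $(a,b)$ be a commuting pair with law $(1-\epsilon)\delta_0+\nu''$, and let $S$ be standard semicircular, these three families being free. Then $\mu$ is the overlap law of
\[
X=X'+SaS,\qquad Y=Y'+SbS .
\]
Moreover, the law $\mu_R$ obtained by deleting the jumps in $\{|u|>R\}$ converges weakly to $\mu$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Suppose first that $a,b$ are bounded. By Theorem~\ref{thm:bifree}(2) and (3), the transform of the overlap law of $(X,Y)$ is
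\[
\phi_{\mu'}(z,w)+\sum_{j+k\ge1}z^{-j}w^{-k}\int s^jt^k\,d\nu'',
\]
which is \eqref{eq:LK}. In general, replace $(a,b)$ by zero on $\{|u|>R\}$. This changes $X$, $Y$ and their resolvents by operators whose support projections have trace at most $T(R)$. So the Cauchy transforms of $\mu_R$ converge to that of the overlap law of $(X,Y)$, and the laws converge weakly. Theorem~\ref{thm:bifree}(1) identifies the limit as $\mu$.
\end{proof}

For the second model, let $\lambda$ be the measure $\nu$ together with two extra atoms of unit mass, at which we set $s=t=0$. Define $f_1=s$ and $f_2=t$ away from these two atoms. On the two atoms, let $f_1$ and $f_2$ be the columns of $A^{1/2}$. Put $d=f_1-f_2$, so that $\int d^2\,d\lambda=\sigma^2$.

Assume now that $\nu$ has bounded support, and write $\bG=\Gamma(\infty)$. Consider the full Fock space $\C\Omega\oplus\bigoplus_{n\ge1}L^2(\lambda^{\otimes n})$, with the creation operators $\ell(f)\xi=f\otimes\xi$ and $\ell'(f)\xi=\xi\otimes f$. Let $\mathsf s$ be multiplication by the $s$-coordinate of the first particle, and $\mathsf t$ multiplication by the $t$-coordinate of the last particle. Both annihilate $\Omega$. With $(m_1,m_2)=v+\int_{|u|>1}u\,d\nu$, the bounded operators
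\[
\sX=m_1+\mathsf s+\ell(f_1)+\ell(f_1)^*,\qquad
\sY=m_2+\mathsf t+\ell'(f_2)+\ell'(f_2)^*
\]
commute, and their joint law at $\Omega$ is $\mu$; see \citet{GHM}. Thus $\Delta$ is represented by $H+m_\Delta$, where $m_\Delta=m_1-m_2$ and
\[
H=H_0+H_1,\qquad H_0=\mathsf s-\mathsf t,\qquad H_1=\ell(f_1)+\ell(f_1)^*-\ell'(f_2)-\ell'(f_2)^* .
\]
On one-particle vectors $H_0$ is multiplication by $\Delta$. We also have
\begin{equation}\label{eq:basic}
H\Omega=d,\qquad\|H_1\|\le4\bG,\qquad\|d\|\le2\bG,\qquad |m_\Delta|\le|v_1-v_2|+T(1)^{1/2}\|d\| .
\end{equation}

\section{Main results and their proofs}\label{sec:main}

Throughout this section $\mu$ is the bi-free infinitely divisible law with triplet $(v,A,\nu)$. We begin with the lower bound and a class of laws for which its order is attained.

\begin{theorem}\label{thm:lower}
Suppose that $\sigma^2>0$.
\begin{enumerate}
\item There are constants $c,C>0$, depending on the triplet, such that for all large $r$,
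\[
\mu(|\Delta|>r)\ge c\int_{|u|>Cr}|u|^{-2}d\nu .
\]
\item Suppose also that, outside a compact set, $\nu$ is carried by $\{s=t>0\}$, and that $T$ is regularly varying of index $-\alpha<0$. Then
\[
\mu(|\Delta|>r)\sim\frac{2\alpha}{\alpha+2}\,\sigma^2\,\frac{T(r)}{r^2}.
\]
\end{enumerate}
\end{theorem}

In part (2), $D(r)$ vanishes for large $r$, and $\Delta$ has all exponential moments under $\mu_*$. The next two theorems give the range in which \eqref{eq:classical} survives.

\begin{theorem}\label{thm:equiv}
Suppose that $D$ is regularly varying of index $-\beta<0$, and that $\int_{|u|>1}|u|^\alpha d\nu<\infty$ for some $\alpha>q(\beta)$. Then
\[
\mu(\pm\Delta>r)=\nu(\pm\Delta>r)+o(D(r)).
\]
In particular, $\mu(|\Delta|>r)\sim D(r)$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
In each of the following cases there is a triplet $(0,0,\nu)$ with the stated properties, in which $\nu$ is a finite measure on $\{s\ge t\ge0\}$ and $D(r)=r^{-\beta}$ for $r\ge1$.
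\begin{enumerate}
\item For $\beta>2$: all moments of $\nu$ of positive order less than $\beta-2$ are finite, and
\[
\lim_{r\to\infty}\mu(|\Delta|>r)/D(r)=\infty .
\]
\item For $\beta>0$: all moments of $\nu$ of positive order less than $2\beta/(\beta+2)$ are finite, and
\[
\liminf_{r\to\infty}\mu(|\Delta|>r)/D(r)=0 .
\]
\end{enumerate}
\end{theorem}

For Theorem~\ref{thm:lower} we compute the one- and two-particle components of $\psi(\sX/r,\sY/r)\Omega$ and discard the others. Write $\|f\|_K$ for the norm of $f\one_{\{|u|\le K\}}$ in $L^2(\lambda)$.

\begin{lemma}\label{lem:kernel}
Let $\psi\in C_c^\infty(\R^2\setminus\{0\})$ be real, let $\mathcal K\subset\R^2\setminus\{0\}$ be compact, and let $K>0$. Put
\[
Q(s,t)=\Big\|\frac{\psi(s,0)}s\,f_1+\frac{\psi(s,t)-\psi(s,0)}t\,f_2\Big\|_K,
\]
where the two scalar quotients are extended by continuity. For any triplet there is a function $\varepsilon(r)\to0$ such that
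\[
\int\psi(u/r)^2d\mu\ge\int_{r\mathcal K}\Big[\big(|\psi(u/r)|-\varepsilon(r)\big)_+^2+r^{-2}\big(Q(u/r)-\varepsilon(r)\big)_+^2\Big]d\nu(u).
\]
\end{lemma}

\begin{proof}
Suppose first that $\nu$ has bounded support. For non-real $z,w$ set $\omega=F_1(z)$, $\zeta=F_2(w)$ and
\[
k_1=\frac{f_1}{\omega-s},\qquad k_2=\frac{f_2}{\zeta-t},\qquad k_3=\frac{\omega\,k_2}{\omega-s}.
\]
Since the first marginal is free infinitely divisible, $z=\omega+\phi_1(\omega)=\omega+m_1+\int f_1k_1\,d\lambda$. Taking imaginary parts gives $\|k_1\|<1$, and likewise $\|k_2\|<1$. The same identity gives
\[
(z-\sX)\big(1-\ell(k_1)\big)^{-1}=\omega-\mathsf s-\ell(f_1)^* .
\]
Its analogue for $\sY$ shows that $\mathcal E=\Omega+\sum_{n\ge1}k_2^{\otimes n}$ equals $\zeta(w-\sY)^{-1}\Omega$. Also,
\[
\big(\omega-\mathsf s-\ell(f_1)^*\big)(\Omega+k_3\otimes\mathcal E)=\omega\Big(1-\int k_1k_2\,d\lambda\Big)\mathcal E ,
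\]
and the scalar on the right is not zero. Hence $(z-\sX)^{-1}(w-\sY)^{-1}\Omega$ is a multiple of $(1-\ell(k_1))^{-1}(\Omega+k_3\otimes\mathcal E)$. Comparing vacuum components shows that the factor is $G_\mu(z,w)$. The one- and two-particle components are therefore
\begin{equation}\label{eq:xi}
\xi_1=G_\mu(z,w)\,(k_1+k_3),\qquad
\xi_2=G_\mu(z,w)\,\big[k_1\otimes(k_1+k_3)+k_3\otimes k_2\big].
\end{equation}

Apply the Helffer--Sj\"ostrand formula in each variable. It provides a compactly supported function $\Psi$ on $\C^2$ with $|\Psi(z,w)|\le C|\Im z|^3|\Im w|^3$ and
\[
\psi(s,t)=\int_{\C^2}\frac{\Psi(z,w)}{(z-s)(w-t)},
\]
the integral being with respect to Lebesgue measure. The $j$-particle component of $\psi(\sX/r,\sY/r)\Omega$ is then $\Xi_j=\int_{\C^2}\Psi(z,w)\,r^2\xi_j(rz,rw)$. By orthogonality,
\begin{equation}\label{eq:bessel}
\int\psi(u/r)^2d\mu\ge\int_{r\mathcal K}\Big[|\Xi_1(u)|^2+\|\Xi_2(u,\cdot)\|_K^2\Big]d\nu(u).
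\end{equation}
For every law we have $|G_\mu(z,w)|\le|\Im z\,\Im w|^{-1}$, $|\omega-s|\ge|\Im z|$, $|\zeta-t|\ge|\Im w|$ and $|\omega/(\omega-s)|\le1+|s|/|\Im z|$. Hence, for $r\ge1$, $u\in r\mathcal K$, $|u'|\le K$ and $(z,w)$ in the support of $\Psi$,
\begin{equation}\label{eq:dom}
|r^2\xi_1(rz,rw)(u)|\le\frac{C}{|\Im z\,\Im w|^3},\qquad
|r^3\xi_2(rz,rw)(u,u')|\le\frac{C\,(|f_1(u')|+|f_2(u')|)}{|\Im z\,\Im w|^3},
\end{equation}
with $C$ independent of the law. The formulas \eqref{eq:xi} make sense pointwise for any triplet. Applying \eqref{eq:bessel} to $\mu_R$ and letting $R\to\infty$, we see from Lemma~\ref{lem:model} and \eqref{eq:dom} that \eqref{eq:bessel} holds for any triplet.

Now let $r\to\infty$. We have $F_j(rz)/r\to z$ and $r^2G_\mu(rz,rw)\to1/(zw)$. Write $u=r(s,t)$ with $(s,t)\in\mathcal K$. Uniformly in $(s,t)$, the function $r^2\xi_1(rz,rw)(u)$ tends to
\[
\frac1{(z-s)(w-t)}-\frac1{zw}.
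\]
Likewise, up to an error $o(1)(|f_1(u')|+|f_2(u')|)$, the function $r^3\xi_2(rz,rw)(u,u')$ equals
\[
f_1(u')\Big[\frac1{(z-s)zw}-\frac1{z^2w}\Big]
+f_2(u')\Big[\frac1{(z-s)(w-t)w}-\frac1{zw^2}\Big].
\]
Integrate against $\Psi$, using \eqref{eq:dom} and partial fractions. As $\psi$ and its derivatives vanish at the origin, we get $\Xi_1(u)=\psi(s,t)+o(1)$ and $r\|\Xi_2(u,\cdot)\|_K=Q(s,t)+o(1)$, uniformly on $\mathcal K$. The lemma follows from \eqref{eq:bessel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) Choose $K$ with $\|d\|_K>0$, and then $\theta\in(0,1/4)$ with $16\,\theta\|f_2\|_K\le\|d\|_K$. Let $0\le\psi\le1$ be smooth, equal to one on $\{1/2\le|u|\le2,\ |\Delta|\ge\theta\}$, and supported in $\{1/4<|u|<4,\ |\Delta|>\theta/2\}$. Take $\mathcal K=\{1\le|u|\le2\}$.

Suppose $(s,t)\in\mathcal K$ and $\psi(s,t)<\theta$. Then $|s-t|<\theta$, so $|s|,|t|\in[3/4,2]$ and $\psi(s,0)=1$. It follows that
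\[
Q(s,t)=\Big\|\frac ds+\Big(\frac1s-\frac1t+\frac{\psi(s,t)}t\Big)f_2\Big\|_K
\ge\frac{\|d\|_K}2-4\theta\|f_2\|_K\ge\frac{\|d\|_K}4 .
\]
So at each point of $\mathcal K$ one of $\psi$ and $Q$ is bounded below. Lemma~\ref{lem:kernel} gives
\[
\int\psi(u/r)^2d\mu\ge c\,r^{-2}\,\nu(r\le|u|\le2r)
\]
for all large $r$. Sum this inequality over the scales $2^jr$, $j\ge0$. A point lies in the supports of at most four of the functions $\psi(\cdot/2^jr)$. Hence $4\mu(|\Delta|>\theta r/2)\ge c\int_{|u|\ge r}|u|^{-2}d\nu$, as required.

(2) In Lemma~\ref{lem:model}, delete the jumps outside a large fixed square. Then $a=b$, so that $X=X'+Z$ and $Y=Y'+Z$ with $Z=SaS$. By Theorem~\ref{thm:cch}, $\tau(Z>r)\sim T(r)$. The operator $V=X-Y=X'-Y'$ is bounded, is free from $Z$, and has variance $\sigma^2$. A change of $v$ translates $\mu$ and does not affect the claim, so we may assume $\tau(V)=0$.

Let $g,h\in\mathcal G$, with $g$ vanishing near zero. By \eqref{eq:lip}, the operators $g(X/r)-g(Z/r)$ and $h(Y/r)-h(Z/r)$ have norm $O(1/r)$. The support projections of $g(X/r)$ and $g(Z/r)$ have trace $O(T(r))$. Using these facts and then freeness, we obtain
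\begin{align*}
\int\Delta^2g(s/r)h(t/r)\,d\mu&=\tau\big(g(X/r)Vh(Y/r)V\big)\\
&=\tau\big(g(Z/r)Vh(Z/r)V\big)+O(T(r)/r)\\
&=\sigma^2\,\tau(g(Z/r))\,\tau(h(Z/r))+O(T(r)/r)\\
&=\sigma^2\,T(r)\Big(h(0)\int g\,d\pi_\alpha+o(1)\Big),
\end{align*}
where $d\pi_\alpha=\alpha x^{-\alpha-1}dx$ on $(0,\infty)$. The same holds with the coordinates exchanged.

Products of functions in $\mathcal G$ span a dense subspace of $C((\R\cup\{\infty\})^2)$. So the image of $T(r)^{-1}\Delta^2d\mu$ under $u\mapsto u/r$ converges weakly, away from the origin, to $\sigma^2(\pi_\alpha\otimes\delta_0+\delta_0\otimes\pi_\alpha)$. The function $\Delta^{-2}\one_{\{|\Delta|>1\}}$ is bounded, vanishes near the origin, and is continuous almost everywhere for this limit. Therefore
\[
\frac{r^2\mu(|\Delta|>r)}{T(r)}\longrightarrow2\sigma^2\int_1^\infty x^{-2}\,d\pi_\alpha=\frac{2\alpha}{\alpha+2}\,\sigma^2 .\qedhere
\]
\end{proof}

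The other two theorems need upper bounds. The first lemma measures the effect of deleting jumps.

\begin{lemma}\label{lem:delete}
Let $\mu'$ be obtained from $\mu$ by deleting jumps of mass $\epsilon$, and let $\bG$ be computed from the triplet of $\mu'$. For $g\in\mathcal G$ and $r>0$,
\[
\Big|\,\|g(\Delta/r)\|_{L^2(\mu)}-\|g(\Delta/r)\|_{L^2(\mu')}\Big|\le C_g\sqrt\epsilon\,\big(1+\bG/r\big).
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:model}. Let $p$ be the range projection of $S\one_{\{(a,b)\ne0\}}$, and put $p^\perp=1-p$. Then $\tau(p)\le\epsilon$, $p$ is free from $X'$, and $Xp^\perp=X'p^\perp$. We claim that
\begin{equation}\label{eq:duhamel}
\|e^{i\theta X}-e^{i\theta X'}\|_2\le2\sqrt\epsilon\,(1+|\theta|\bG).
\end{equation}
Subtracting the same constant from $X$ and $X'$, we may assume $\tau(X')=0$. Then $\|pX'\|_2^2=\tau(p)\tau(X'^2)\le\epsilon\bG^2$. Put $Z=p^\perp X'p^\perp$. For $\widetilde X\in\{X,X'\}$ we have $\widetilde Xp^\perp-p^\perp Z=pX'p^\perp$. Duhamel's formula gives
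\[
\|e^{i\theta\widetilde X}p^\perp-p^\perp e^{i\theta Z}\|_2\le|\theta|\sqrt\epsilon\,\bG .
\]
Since also $\|e^{i\theta\widetilde X}p\|_2\le\sqrt\epsilon$, this proves \eqref{eq:duhamel}. The same bound holds for $Y$ and $Y'$. Finally,
\[
\|g(\Delta/r)\|_{L^2(\mu)}=\Big\|c+\int\hat g(\theta)\,e^{i\theta X/r}e^{-i\theta Y/r}d\theta\Big\|_2,
\]
and likewise for $\mu'$. The lemma follows from the triangle inequality.
\end{proof}

In the Fock model, for a given $r>0$, put
\[
\Pi=\one_{\{|H|\ge r\}},\qquad J=H^{-1}\Pi,\qquad\kappa=1+4\bG/r .
\]
Then $JH=\Pi$ and $\|J\xi\|\le\|\Pi\xi\|/r$. By \eqref{eq:basic}, $\|JH_0\|=\|\Pi-JH_1\|\le\kappa$. The point of the next lemma is that a particle at $u$ is charged only the local quantity $\Gamma(|u|)$, which may be much smaller than $\bG$.

\begin{lemma}\label{lem:fock}
Suppose that $\nu$ has bounded support, $0<r_0\le r/12$ and $\Gamma(r_0)\le r_0$. The following bounds hold with an absolute constant $C$.
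\begin{enumerate}
\item If $\xi$ belongs to the Fock space over $\{|u|\le r_0\}$, then $\|\Pi\xi\|\le C\kappa\,T(r_0)^{1/2}\|\xi\|$.
\item If $h$ is a one-particle vector supported in $\{|u|>r_0\}$, then
\[
\|JH_1h\|\le C\kappa^2r_0^{-1}\|\Gamma(|u|)h\| .
\]
\item If $h$ is a one-particle vector supported in $\{|u|>r_0,\ |\Delta|\le r/2\}$, then
\[
\|\Pi h\|\le C\kappa^2r_0^{-1}\|\Gamma(|u|)h\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be an orthogonal projection with $\|PHP\|\le r/2$, and let $\xi=P\xi$. Then $\Pi\xi=J(1-P)H\xi+J(PHP)\xi$. Iterating this identity gives
\begin{equation}\label{eq:DK}
\|\Pi\xi\|\le\sum_{j\ge0}r^{-j}\,\big\|J(1-P)H(PHP)^j\xi\big\| .
\end{equation}

(1) Let $P$ project on the Fock space over $\{|u|\le r_0\}$. Then $\|PHP\|\le2r_0+4\Gamma(r_0)\le r/2$. Put $\iota=\one_{\{|u|>r_0\}}$, so that $\|\iota\|^2=T(r_0)$. For $\eta=c\,\Omega+\eta'$ in the range of $P$, with $\eta'\perp\Omega$, we have
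\begin{align*}
(1-P)H\eta&=c\,\Delta\iota+(s\iota)\otimes\eta'-\eta'\otimes(t\iota)\\
&=H_0\big(c\,\iota+\iota\otimes\eta'+\eta'\otimes\iota\big)+\iota\otimes\mathsf t\eta'-\mathsf s\eta'\otimes\iota .
\end{align*}
Hence $\|J(1-P)H\eta\|\le5\kappa T(r_0)^{1/2}\|\eta\|$. Now apply \eqref{eq:DK}.

(2) We have $H_1h=f_1\otimes h-h\otimes f_2+\langle h,d\rangle\Omega$. Split the function $f_1(u')h(u)$ according to whether $|u'|\le|u|$ or $|u'|>|u|$. The first part has norm at most $\|\Gamma(|u|)h\|$. The second part equals $H_0\Theta+\mathsf t\Theta$, where $\Theta(u',u)=\one_{\{|u'|>|u|\}}h(u)$. From $L^2T(L)\le\Gamma(L)^2$ we get
\[
\|\mathsf t\Theta\|\le\|\Gamma(|u|)h\|,\qquad\|\Theta\|\le r_0^{-1}\|\Gamma(|u|)h\| .
\]
Thus $\|J(f_1\otimes h)\|\le3\kappa r_0^{-1}\|\Gamma(|u|)h\|$. The term $h\otimes f_2$ is symmetric. For the vacuum term, part (1) gives
\[
|\langle h,d\rangle|\,\|J\Omega\|\le\frac{2\bG}r\,C\kappa\,T(r_0)^{1/2}\|h\|\le C\kappa^2r_0^{-1}\,\Gamma(r_0)\|h\|,
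\]
and $\Gamma(r_0)\le\Gamma(|u|)$ on the support of $h$.

(3) Let $P$ project on the one-particle vectors with the stated support. Then $PHP$ is multiplication by $\Delta$, and $(1-P)HP=H_1P$. Apply \eqref{eq:DK}, and use part (2) for the vectors $\Delta^jh$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Decreasing $\alpha$ if necessary, assume $q(\beta)<\alpha<\beta$. For $L\ge1$ the moment hypothesis gives $T(L)=O(L^{-\alpha})$ and $\Gamma(L)^2=O(L^{(2-\alpha)_+})$. Take $\beta_-<\beta<\beta_+$, both close to $\beta$. Then $\int_{|u|>1}|\Delta|^{\beta_-}d\nu<\infty$.

Put $R=r^{\beta_+/\alpha}$, so that $T(R)=o(D(r))$, and work in the Fock model of $\mu_R$. The inequality $\alpha>2\beta/(\beta+2)$ means that $\beta(2-\alpha)_+/\alpha<2$. So there is $c>0$, independent of the choice of $\beta_\pm$ near $\beta$, such that
\begin{equation}\label{eq:gap}
R^{(2-\alpha)_+}\le r^{2-c},\qquad\text{and hence}\qquad\bG^2=O(r^{2-c}).
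\end{equation}
In particular $\kappa$ is bounded and $m_\Delta=o(r)$. Lemma~\ref{lem:fock} applies with $r_0=r/12$ for large $r$.

Define the one-particle vectors $h=\one_{\{|\Delta|>2r_0\}}$, $d_0=d\,\one_{\{|u|\le r_0\}}$ and $d_1=d-d_0-\Delta h$. Then $H(\Omega-h)=d_0+d_1-H_1h$. Apply $J$ and use the three parts of Lemma~\ref{lem:fock}. This gives
\begin{equation}\label{eq:key}
\|\Pi(\Omega-h)\|^2\le C\Big[\frac{T(r_0)\|d_0\|^2}{r^2}+\frac I{r^4}\Big],\qquad
I=\int_{r_0<|u|\le R}|u|^{(2-\alpha)_+}\min(\Delta^2,r^2)\,d\nu .
\end{equation}
We show that both terms are $o(D(r))$ if $\beta_-$ is close enough to $\beta$.

We have $\|d_0\|^2=O(r^{(2-\beta_-)_+})$, so the first term is $O(r^{-\alpha-\min(2,\beta_-)})$. This suffices because $\alpha+\min(2,\beta)>\beta$.

If $\beta\le2$, use $\min(\Delta^2,r^2)\le|\Delta|^{\beta_-}r^{2-\beta_-}$ and \eqref{eq:gap}. They give $I/r^4=O(r^{-\beta_--c})$, which suffices.

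If $\beta>2$, take $\beta_->2$ and put $e=(2-\alpha)_+/(1-2/\beta_-)$. By H\"older's inequality and the moment hypothesis,
\[
I\le C\Big(\int_{r_0<|u|\le R}|u|^e\,d\nu\Big)^{1-2/\beta_-}
\le C\max_{L\in\{r_0,R\}}L^{(2-\alpha)_+-\alpha(1-2/\beta_-)} .
\]
By \eqref{eq:gap}, the value $L=R$ contributes $O(r^{-\beta_--c})$ to $I/r^4$. The value $L=r_0$ contributes a power of $r$ whose exponent tends, as $\beta_-\to\beta$, to
\[
-4+(2-\alpha)_+-\alpha(1-2/\beta).
\]
For $\alpha\le2$ this is less than $-2-\alpha<-\beta$. For $\alpha>2$ it is less than $-4-(\beta-2)^2/\beta=-\beta-4/\beta$. Thus $\|\Pi(\Omega-h)\|^2=o(D(r))$ in all cases.

Let $g\in\mathcal G$ vanish on $(-2,2)$. For large $r$ the operator $g((H+m_\Delta)/r)$ vanishes on the kernel of $\Pi$. By \eqref{eq:lip}, \eqref{eq:basic} and \eqref{eq:gap}, it differs from $g(H_0/r)$ by $o(1)$ in norm. Since $\|h\|^2=O(D(r))$, we conclude that
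\[
\big\|g((H+m_\Delta)/r)\,\Omega-g(\Delta/r)h\big\|=o\big(D(r)^{1/2}\big).
\]
Together with Lemma~\ref{lem:delete} and $T(R)=o(D(r))$, this yields
\begin{equation}\label{eq:smooth}
\int g(\Delta/r)^2d\mu=\int g(\Delta/r)^2d\nu+o(D(r)).
\end{equation}
By rescaling $r$, \eqref{eq:smooth} holds for every $g\in\mathcal G$ vanishing near zero.

Given a small $\delta>0$, choose such functions $g_-,g_+$ with $g_-^2\le\one_{(1,\infty)}\le g_+^2\le1$, which agree outside $\{|x-1|\le\delta\}\cup\{|x|\ge1/\delta\}$. By regular variation of $D$,
\[
\limsup_{r\to\infty}\frac1{D(r)}\int(g_+^2-g_-^2)(\Delta/r)\,d\nu\le(1-\delta)^{-\beta}-(1+\delta)^{-\beta}+\delta^\beta .
\]
Letting $\delta\to0$ proves the claim for $\Delta$. The same argument applies to $-\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\xi$ be a random variable with $\mathbb P(\xi>r)=r^{-\beta}$ for $r\ge1$.

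(1) Let $\nu$ be the law of $(\xi,0)$ plus a finite measure on $\{s=t>1\}$ whose tail is equivalent to $r^{2-\beta}\log r$. It has the stated moments. Theorem~\ref{thm:lower}(1) gives $\mu(|\Delta|>r)\ge c\,r^{-\beta}\log r$ for large $r$.

(2) Let $\nu$ be the law of $(\xi+L(\xi),L(\xi))$. Here the step function $L(\cdot)$ equals $L_n$ on $(\delta_nr_n,M_nr_n]$, $n\ge1$, and vanishes elsewhere. Then $\Delta=\xi$, so $D(r)=r^{-\beta}$ for $r\ge1$. The parameters are chosen inductively, with $L_0=1$ and $L_{n-1}<\delta_nr_n<M_nr_n<L_n$, so that
\begin{equation}\label{eq:stage}
\mu(|\Delta|>3r_n)\le9\,n^{-2}\,r_n^{-\beta}
\end{equation}
whatever the later choices are.

\emph{Choice of parameters.} Fix $n$ and drop it from the notation. Choose $M\ge1$ with $M^{-\beta}\le n^{-2}$. Next choose $\delta\le1/12$ so small that
\[
\bar x=\mathbb E\,[\,\xi/r\mid\delta r<\xi\le Mr\,]\le1/2 .
\]
This is possible because $\bar x$ does not depend on $r\ge1/\delta$ and tends to zero with $\delta$. Put
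\[
B=\{\delta r<\Delta\le Mr\},\qquad\epsilon=\nu(B)=(\delta^{-\beta}-M^{-\beta})\,r^{-\beta},\qquad L=Nr/\sqrt\epsilon ,
\]
where $N$ will be chosen below. All asymptotic notation refers to $r\to\infty$, with $M,\delta,N$ and the earlier stages fixed. Thus $L$ is of order $r^{1+\beta/2}$.

Delete the jumps with $\Delta>L$, which have mass $L^{-\beta}=o(\epsilon)$. The remaining law does not depend on later choices, and we work in its Fock model. Put $r_0=\delta r$. For large $r$, every remaining particle lies in exactly one of the sets $\{|u|\le r_0\}$, $B$ and $B'=\{Mr<\Delta\le L\}$. Since $(1+\beta/2)(2-\beta)_+<2$, the remaining jumps satisfy
\[
\gamma^2:=\|d\|^2+\int_{B^c}|u|^2d\nu=O\big(L^{(2-\beta)_+}\log L\big)=o(r^2).
\]
Moreover $\Gamma(x)^2\le\gamma^2+\epsilon\min(x,L+Mr)^2$. Hence $\kappa=O(1)$, $\Gamma(r_0)=o(r)$ and $m_\Delta=o(r)$. Let $e=\one_B/\sqrt\epsilon$, a unit vector. Both $f_1$ and $f_2$ lie within $2\gamma$ of $L\one_B=Nre$. Therefore
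\begin{equation}\label{eq:H1}
H_1=Nr\,U+o(r)\ \text{ in norm},\qquad U=\ell(e)+\ell(e)^*-\ell'(e)-\ell'(e)^*,\qquad Ue=0 .
\end{equation}

\emph{Reduction to $B$.} With $d_0=d\,\one_{\{|u|\le r_0\}}$ we have
\[
H(\Omega-\one_B-\one_{B'})=d_0-H_1\one_B-H_1\one_{B'} .
\]
Lemma~\ref{lem:fock}(1) gives $\|Jd_0\|=O(\sqrt\epsilon\,\gamma/r)$. By \eqref{eq:H1}, $\|JH_1\one_B\|=o(\sqrt\epsilon)$. Lemma~\ref{lem:fock}(2) gives
\[
\|JH_1\one_{B'}\|^2\le\frac C{r^2}\int_{B'}\big(\gamma^2+\epsilon|u|^2\big)d\nu=O(\epsilon\gamma^2/r^2).
\]
As $\nu(B')\le n^{-2}r^{-\beta}$, these bounds show that
\begin{equation}\label{eq:reduce}
\|\Pi\Omega\|\le\big(\delta^{-\beta/2}\|\Pi e\|+n^{-1}+o(1)\big)\,r^{-\beta/2}.
\end{equation}

\emph{Averaging on $B$.} Write $H_0e=r\bar x\,e+rk$, where $k=(\Delta/r-\bar x)e$. Then $k\perp e$ and $\|k\|\le M$. The vectors $e^{\otimes i}\otimes k\otimes e^{\otimes j}$, $i,j\ge0$, are orthogonal and all have norm $\|k\|$. Their closed span is a copy of $\ell^2\otimes\ell^2$, on which $U$ acts as $\mathcal J\otimes1-1\otimes\mathcal J$. Here $\mathcal J$ is the sum of the unilateral shift and its adjoint. As $\mathcal J$ has no eigenvalues, the self-adjoint operator $\mathcal J\otimes1-1\otimes\mathcal J$ has trivial kernel, and hence dense range. So for every $\eta>0$ this span contains a vector $\chi$ with
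\[
\|U\chi-k\|\le\eta,\qquad\|\chi\|\le C_{\eta,M},
\]
where the constant depends on neither $N$ nor $r$. All particles of $\chi$ lie in $B$, so $\|(H_0-r\bar x)\chi\|\le Mr\|\chi\|$. By \eqref{eq:H1},
\[
\big\|(H-r\bar x)(e-\chi/N)\big\|\le r\big(\eta+MC_{\eta,M}/N+o(1)\big).
\]
On the range of $\Pi$ we have $|H-r\bar x|\ge r/2$. Hence
\[
\|\Pi e\|\le2\eta+(2M+1)\,C_{\eta,M}/N+o(1).
\]
Choose $\eta$, and then $N$, so that the right side is at most $\delta^{\beta/2}/n$ for large $r$. Then \eqref{eq:reduce} gives $\|\Pi\Omega\|\le(2/n+o(1))\,r^{-\beta/2}$.

\emph{Conclusion.} Take $g\in\mathcal G$ with $0\le g\le1$, vanishing on $(-2,2)$ and equal to one outside $(-3,3)$. By Lemma~\ref{lem:delete} and $m_\Delta=o(r)$,
\[
\mu(|\Delta|>3r)^{1/2}\le\|g(\Delta/r)\|_{L^2(\mu)}\le\|\Pi\Omega\|+o(\sqrt\epsilon),
\]
uniformly in the later choices. Thus \eqref{eq:stage} holds for every sufficiently large $r_n$.

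It remains to control the moments. Put $q_0=2\beta/(\beta+2)$. Since $(1+\beta/2)q_0=\beta$, the quantity $\epsilon\,(L+Mr)^{q_0-1/n}$ tends to zero as $r\to\infty$. We take $r_n$ so large that it is also at most $2^{-n}$. Then, for $0<\alpha<q_0$, the sets $B$ from all stages together contribute a finite amount to $\int|u|^\alpha d\nu$. Elsewhere $|u|=\xi$, and $\mathbb E\,\xi^\alpha<\infty$ because $q_0<\beta$.
\end{proof}

\section{Some corollaries}\label{sec:cors}

We first show that the failures above are invisible at first order. The next statement is the planar version of \citet[Corollary~3.1]{CCH} for positive index. Its classical counterpart is in \citet{HL}, and for $\alpha<2$ it is closely related to the description of domains of attraction in \citet{HHW}. Convergence of measures on $\R^2\setminus\{0\}$ is tested on bounded continuous functions which vanish near the origin.

\begin{corollary}\label{cor:mrv}
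Let $b$ be regularly varying of index $-\alpha<0$, and let $\Theta$ be a measure on $\R^2\setminus\{0\}$ which is finite away from the origin. Then $\mu(r\,\cdot)/b(r)\to\Theta$ if and only if $\nu(r\,\cdot)/b(r)\to\Theta$.
\end{corollary}

\begin{proof}
Suppose one of the two families converges to $\Theta$. Then $\Theta$ is homogeneous of degree $-\alpha$. Apply Theorem~\ref{thm:kit} to both marginals. It shows that, for each $c>0$, the masses which the other family gives to $\{|s|>c\}$ and $\{|t|>c\}$ converge to those of $\Theta$. So the other family is relatively compact, and each of its limit points $\Theta'$ has the same mass as $\Theta$ on these sets.

Lemma~\ref{lem:kernel}, with $\mathcal K=\operatorname{supp}\psi$, shows that along any sequence the limit for $\mu$ dominates the limit for $\nu$. Hence $\Theta$ and $\Theta'$ are ordered. They have equal finite masses on a family of sets covering $\R^2\setminus\{0\}$, so they coincide.
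\end{proof}

For linear forms, the statements of \citet{CCH} on the Bercovici--Pata bijection and on moments change as follows.

\begin{corollary}
Let $\mu$ be the image of $\mu_*$ under the planar Bercovici--Pata bijection.
\begin{enumerate}
\item Suppose that $D$ is regularly varying of index $-\beta<0$. If $\int_{|u|>1}|u|^\alpha d\nu<\infty$ for some $\alpha>q(\beta)$, then $\mu(|\Delta|>r)\sim\mu_*(|\Delta|>r)$. For every $\beta>0$ and every $\alpha\in(0,q(\beta))$ this implication is false.
\item If $\sigma^2>0$, $p>2$ and $\int|\Delta|^pd\mu<\infty$, then $\int_{|u|>1}|u|^{p-2}d\nu<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from \eqref{eq:classical} and Theorems~\ref{thm:equiv} and~\ref{thm:sharp}. For part (2), multiply the bound of Theorem~\ref{thm:lower}(1) by $r^{p-1}$ and integrate.
\end{proof}

Since $q(\beta)<\beta$, the moment condition in part (1) holds automatically when $T=O(D)$. This is why the threshold does not appear in dimension one. We close with the matrices of the Introduction.

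\begin{example}
Let $G_N$ be an $N\times N$ matrix of independent centred complex Gaussian entries of variance $1/N$. Let $A_N,B_N$ be deterministic real diagonal matrices, and suppose the joint empirical law of their diagonal entries converges weakly to $\rho$. Let $(x_i,\varphi_i)$ and $(y_j,\varphi_j')$ be orthonormal eigenpairs of $G_N^*A_NG_N$ and $G_N^*B_NG_N$. Then
\[
\frac1N\sum_{i,j}|\langle\varphi_i,\varphi_j'\rangle|^2\,\delta_{(x_i,y_j)}
\]
converges weakly, almost surely, to the overlap law $\mu$ of $(SaS,SbS)$, where $(a,b)$ has law $\rho$. For bounded weights this follows from asymptotic freeness and Theorem~\ref{thm:bifree}(3). The general case follows by truncation, as in Lemma~\ref{lem:model}.

Let $b$ have tail $r^{-\alpha}$ on $[1,\infty)$, where $\alpha>0$, and take $a=b+\one_{\{b\le2\}}$. Choose the matrices with $\|A_N-B_N\|\le1$. By Weyl's inequality, the ordered eigenvalues of the two sample matrices differ by at most $4+o(1)$. Nevertheless, by Theorem~\ref{thm:lower}(2), the limiting total overlap between eigenvectors whose eigenvalues are more than $r$ apart is
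\[
\mu(|\Delta|>r)\sim\frac{2\alpha}{\alpha+2}\,(1-2^{-\alpha})\,r^{-\alpha-2}.
\]
\end{example}

\section{Appendix}

We record the results from the literature that were used above. The first two concern laws on the line.

\begin{theorem}[{\citealp[Corollary~4.1]{CCH}}]\label{thm:cch}
Let $\rho$ be a probability measure on $[0,\infty)$ with a regularly varying tail, and let $m$ be the Marchenko--Pastur law. Then $(m\boxtimes\rho)(r,\infty)\sim\rho(r,\infty)$.
\end{theorem}

Here $m\boxtimes\rho$ is the law of $SaS$, where $a$ has law $\rho$ and is free from the standard semicircular element $S$.

\begin{theorem}[{\citealp[Theorem~1.4]{Kit}}]\label{thm:kit}
Let $\mu_1$ be a free infinitely divisible law on $\R$ with L\'evy measure $\nu_1$, and let $\delta>0$. For all sufficiently large $r$,
\[
\mu_1(|x|>(1+\delta)r)\le\nu_1(|x|>r),\qquad\nu_1(|x|>(1+\delta)r)\le\mu_1(|x|>r).
\]
\end{theorem}

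In the last theorem, part (1) is from \citet{HW} and \citet{HHW}, part (2) is from \citet{V2} and \citet{GHM}, and part (3) is from \citet{NS}.

\begin{theorem}\label{thm:bifree}
\leavevmode
\begin{enumerate}
\item A probability measure $\mu$ on $\R^2$ is determined by $\phi_\mu$. If $\mu_n\to\mu$ weakly, then $\phi_{\mu_n}\to\phi_\mu$ pointwise on a common product of truncated cones.
\item If $\mu$ is the law of a bounded commuting pair $(X,Y)$, then for large $|z|$ and $|w|$,
\[
\phi_\mu(z,w)=\sum_{j+k\ge1}\kappa_{j+k}(\underbrace{X,\dots,X}_j,\underbrace{Y,\dots,Y}_k)\,z^{-j}w^{-k},
\]
where $\kappa_n$ denotes the $n$-th free cumulant.
\item If $S$ is standard semicircular and free from the bounded family $a_1,\dots,a_n$, then
\[
\kappa_n(Sa_1S,\dots,Sa_nS)=\tau(a_1\cdots a_n).
\]
The same holds for $c^*a_1c,\dots,c^*a_nc$, where $c$ is a standard circular element free from the family.
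\end{enumerate}
\end{theorem}

The cumulants in part (2) involve only the moments $\tau(X^jY^k)$. The formula therefore holds for any bounded self-adjoint pair with overlap law $\mu$, which is how it was used in Lemma~\ref{lem:model}.

\end{document}
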